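# A Short Convergence Proof for a Proximal Method in Nonsmooth Composite-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of van Ackooij, Chu, de Oliveira and Pérez-Aros for their proximal method with improvement function. A locally Lipschitz objective with a quadratic minorant is minimized over a closed set, under a constraint that composes an upper-$C^2$ function with a locally Lipschitz mapping. As in the original theorem, the stopping tolerance is zero and the prox-parameters exceed a threshold fixed by the minorant. The method then either stops at a critical point or generates infinitely many stability centers, whose cluster points, if any, are critical. Feasible cluster points satisfy a generalized KKT condition under a constraint qualification. Our proof rests on one explicit local bound for the prox-parameter, obtained by asking whether a rejected step is short or long. This bound replaces the two asymptotic arguments about rejected points in the original analysis.

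**Keywords:** Nonsmooth nonconvex optimization, Composite constraints, Proximal methods, Improvement functions

## 1 Introduction

Many proximal methods tune their regularization by trial and error: when a trial point is rejected, the prox-parameter is increased and the subproblem is solved again. Small steps certify near-stationarity only if this parameter stays under control. Such control is immediate when the model error has a global quadratic bound. When the bound is only local, it becomes the main issue in the convergence analysis.

We address this issue for the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x):=g_0(G(x))\le 0, \tag{P}$$

where $X\subset\mathbb R^n$ is closed, $f$ is locally Lipschitz and has a quadratic minorant on $X$, $G$ is locally Lipschitz, and $g_0$ is upper-$C^2$. Motivated by chance-constrained programming, van Ackooij, Chu, de Oliveira and Pérez-Aros [1] introduced a proximal method for (P) that linearizes $g_0$ and keeps $G$ intact. Their main result [1, Thm. 8] is restated as Theorem 4 below.

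The proof in [1], which is the only one we know of, controls the prox-parameter twice. A first argument by contradiction excludes an endless run of null steps [1, Prop. 6]. A second one splits the serious steps according to whether a null step precedes them, shows that the last rejected points would converge to the cluster point under study, and extracts a bounded subsequence of parameters [1, Prop. 7]. Criticality then follows from three separate limit passages, one for each sign of the constraint [1, Lem. 5].

The closest earlier analysis is that of Sempere, de Oliveira and Royset [2, Thm. 4.1], where every step with a large enough prox-parameter is shown to be serious. We use the same computation for short steps. However, [2] assumes a convex set $X$, bounded iterates, nondecreasing prox-parameters, and a global quadratic bound on the model error. For the model of [1], that bound already fails when $X=\mathbb R$, $f=0$, $G(x)=x$ and $g_0(w)=w^4-1$.

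Local control of the parameter is well known for other algorithms. Kanzow and Mehlitz [3, Lem. 3.3 and Cor. 3.6] obtain it for proximal gradient methods, by two contradiction arguments similar to those in [1]. Bounds near a cluster point also appear in [4] and [5, Sect. 3.4]. Olikier and Waldspurger [6, Sect. 5.1] bound the backtracking of projected gradient descent uniformly on a neighbourhood, and De Marchi and Themelis [7] confine trial points to a bounded set in order to use a local Lipschitz constant. We borrow this local viewpoint. What we contribute is a simpler proof of [1, Thm. 8], with the following features:

- **One bound for null and serious steps.** A short rejected step bounds the prox-parameter through the descent inequality, and a long one bounds it through the minorant of $f$. No convergence of rejected points has to be proved, and no index set has to be split.
- **One limit passage.** The weights in the subdifferential of a maximum and the weights in the definition of criticality are given by the same closed-graph mapping. This handles the three signs of the constraint, and finite termination, at once.
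- **Few prerequisites.** We use no result of [1], prove the descent inequality from the definition, and do not need the optimal value of (P) to be finite.

Section 2 sets out the assumptions and the optimality conditions. Section 3 recalls the algorithm and proves the theorem, and Section 4 concludes.

**Notation and Terminology.** We write $[t]_+=\max\{t,0\}$, and $\mathbb B(x,r)$ for the closed Euclidean ball. For a locally Lipschitz function $\varphi$, the Clarke subdifferential $\partial^{\mathrm C}\varphi(x)$ is the convex hull of all limits of gradients $\nabla\varphi(x_i)$, taken along points of differentiability $x_i\to x$. The limiting normal cone to a closed set $X$ is denoted by $N_X$. A point $x\in X$ is *stationary* for $\min_X\varphi$ if $0\in\partial^{\mathrm C}\varphi(x)+N_X(x)$. We use three textbook facts about locally Lipschitz functions and closed sets.

- **F.1** The mapping $\partial^{\mathrm C}\varphi$ has nonempty convex values, is locally bounded, and has closed graph [8, Props. 2.1.2 and 2.1.5]. The mapping $N_X$ is cone-valued on $X$ and has closed graph [9, Props. 6.5 and 6.6].
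- **F.2** For real numbers $t_i$, we have $\partial^{\mathrm C}(\sum_i t_i\varphi_i)(x)\subset\sum_i t_i\,\partial^{\mathrm C}\varphi_i(x)$. The set $\partial^{\mathrm C}\max\{\varphi_1,\varphi_2\}(x)$ lies in the convex hull of the sets $\partial^{\mathrm C}\varphi_i(x)$ for which $\varphi_i(x)$ attains the maximum [8, Props. 2.3.1, 2.3.3 and 2.3.12].
- **F.3** Every minimizer of $\varphi$ over $X$ is stationary [9, Thms. 8.15, 9.13 and 9.61].

## 2 Definitions, Assumptions, and Criticality Conditions

A function is *upper-$C^2$* on an open set if, near each point of that set, it equals $\min_{\omega\in\Omega}\varphi_\omega$, where $\Omega$ is compact, each $\varphi_\omega$ is $C^2$, and $\varphi_\omega(w)$, $\nabla\varphi_\omega(w)$ and $\nabla^2\varphi_\omega(w)$ are continuous in $(w,\omega)$. By compactness, these gradients and Hessians are locally bounded, uniformly in $\omega$. In particular, the function is locally Lipschitz.

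**Assumption 1** *The data of (P) satisfy the following conditions.*

- *A.1 The set $X\subset\mathbb R^n$ is nonempty and closed.*
- *A.2 The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and $f(x)\ge b-\frac a2\|x\|^2$ on $X$ for some $a\ge0$ and $b\in\mathbb R$.*
- *A.3 The mapping $G=(g_1,\dots,g_m):\mathbb R^n\to\mathbb R^m$ is locally Lipschitz on a neighbourhood of $X$.*
- *A.4 The function $g_0:\mathbb R^m\to\mathbb R$ is upper-$C^2$ on a neighbourhood of $G(X)$.*

These are the first four items of [1, Assumption 1]. Its other two items, numerical tractability and finiteness of the optimal value, play no role below.

The following descent inequality is [1, Lem. 2]; for the outer function alone, see [10, Prop. 3.2]. We give a direct proof.

**Lemma 1** *Under Assumption 1, every $\bar x\in X$ admits constants $r>0$ and $\ell\ge0$ such that*

$$c(y)\le c(x)+\langle v,G(y)-G(x)\rangle+\frac\ell2\|y-x\|^2 \tag{1}$$

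*for all $x,y\in X\cap\mathbb B(\bar x,2r)$ and all $v\in\partial^{\mathrm C}g_0(G(x))$.*

*Proof* On a small open ball $V$ around $G(\bar x)$, write $g_0=\min_\omega\varphi_\omega$ with $\|\nabla^2\varphi_\omega\|\le K$ for all $\omega$. Suppose that $g_0$ has gradient $v$ at $w\in V$, and let $\omega$ attain the minimum there. Then $w$ minimizes $\varphi_\omega-g_0$, so $\nabla\varphi_\omega(w)=v$. Since $g_0\le\varphi_\omega$, Taylor's formula gives

$$g_0(w')\le g_0(w)+\langle v,w'-w\rangle+\frac K2\|w'-w\|^2\qquad\text{for all }w'\in V.$$

This inequality is preserved by limits in $(w,v)$ and by convex combinations in $v$. It therefore holds for every $w\in V$ and $v\in\partial^{\mathrm C}g_0(w)$. Choose $r>0$ so that $G$ maps $\mathbb B(\bar x,2r)$ into $V$ and is Lipschitz there, with constant $L$. Then (1) holds with $\ell=KL^2$. □

### 2.1 Improvement function and criticality

Given $\rho\ge0$, the improvement function is

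$$H(x;z):=\max\{f(x)-\tau(z),\,c(x)\},\qquad \tau(z):=f(z)+\rho[c(z)]_+ .$$

It satisfies $H(z;z)=[c(z)]_+$. To state the optimality conditions of [1], set

$$\mathcal G(x):=\operatorname{cl}\operatorname{co}\Big\{\sum_{j=1}^m v_ju_j:\ v\in\partial^{\mathrm C}g_0(G(x)),\ u_j\in\partial^{\mathrm C}g_j(x)\Big\},
\qquad
\Lambda(t):=\begin{cases}\{1\}&\text{if }t<0,\\ [0,1]&\text{if }t=0,\\ \{0\}&\text{if }t>0.\end{cases}$$

**Definition 1** (Criticality) A point $x\in X$ is *critical* for (P) if

$$0\in\lambda\,\partial^{\mathrm C}f(x)+(1-\lambda)\,\mathcal G(x)+N_X(x)\quad\text{for some }\lambda\in\Lambda(c(x)). \tag{2}$$

**Definition 2** (Generalized KKT condition) A point $x\in X$ satisfies the *generalized KKT condition* if, for some $\hat\lambda\ge0$,

$$c(x)\le0,\qquad \hat\lambda\,c(x)=0,\qquad 0\in\partial^{\mathrm C}f(x)+\hat\lambda\,\mathcal G(x)+N_X(x).$$

The graph of $\Lambda$ is closed, being the union of two closed half-lines and a closed segment. Moreover, since Clarke subdifferentials are convex, the maximum rule in F.2 reads

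$$\partial^{\mathrm C}\max\{\varphi_1,\varphi_2\}(x)\subset\bigcup_{\lambda\in\Lambda(\varphi_2(x)-\varphi_1(x))}\Big(\lambda\,\partial^{\mathrm C}\varphi_1(x)+(1-\lambda)\,\partial^{\mathrm C}\varphi_2(x)\Big). \tag{3}$$

## 3 The Proximal Method with Improvement Function

We recall [1, Algorithm 1] with zero stopping tolerance, writing $z^k$ for the stability center in force at iteration $k$. For a vector $v^k\in\partial^{\mathrm C}g_0(G(z^k))$, the models of $c$ and $H(\cdot;z^k)$ are

$$M_k(x):=c(z^k)+\langle v^k,G(x)-G(z^k)\rangle,\qquad H_k(x):=\max\{f(x)-\tau(z^k),\,M_k(x)\}.$$

Thus $H_k(z^k)=H(z^k;z^k)=[c(z^k)]_+$. The master problem is

$$\min_{x\in X}\ H_k(x)+\frac{\mu_k}2\|x-z^k\|^2. \tag{MP}$$

**Algorithm 1** (Proximal method of [1])

Take $z^0=x^0\in X$, $\mu_{\max}>\mu_0>0$, $\gamma\in(0,1)$, $\beta>1$ and $\rho\ge0$. For $k=0,1,\dots$:

1. Select $v^k\in\partial^{\mathrm C}g_0(G(z^k))$. Find a stationary point $x^{k+1}$ of (MP) such that, with $d_k:=\|x^{k+1}-z^k\|$,
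$$H_k(x^{k+1})+\frac{\mu_k}2d_k^2\le H_k(z^k). \tag{4}$$
2. If $d_k=0$, stop and return $z^k$.
3. *(Serious step.)* If
$$H(x^{k+1};z^k)+\frac\gamma2d_k^2\le H(z^k;z^k), \tag{5}$$
set $z^{k+1}=x^{k+1}$ and choose $\mu_{k+1}\in(0,\mu_{\max})$.
4. *(Null step.)* Otherwise, set $z^{k+1}=z^k$ and $\mu_{k+1}=\beta\mu_k$.

The *sequence of stability centers* $(\hat x^\nu)$ starts at $\hat x^0=x^0$, and $\hat x^\nu$ is the point accepted at the $\nu$-th serious step.

**Remark 1** In [1], the vector $v^k$ is left unchanged after a null step. That is one admissible selection in step 1, and the analysis below covers all of them.

### 3.1 Convergence Analysis

Assumption 1 is in force throughout this subsection. From $H_k\ge f-\tau(z^k)$, item A.2, and $\|x\|^2\le2\|x-z^k\|^2+2\|z^k\|^2$, we obtain

$$H_k(x)-H_k(z^k)\ge-a\|x-z^k\|^2-q(z^k)\qquad\text{for all }x\in X, \tag{6}$$

where $q(z):=a\|z\|^2-b+\tau(z)+[c(z)]_+$ is continuous on $X$.

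We first pass to the limit in the stationarity condition of (MP).

**Lemma 2** *Consider an infinite sequence of iteration indices $k$, repetitions allowed, along which $z^k\to\bar x$, $d_k\to0$, and $\mu_k$ is bounded. Then $\bar x$ is critical for (P).*

*Proof* Along this sequence, $x^{k+1}\to\bar x\in X$. Put $t_k:=M_k(x^{k+1})-f(x^{k+1})+\tau(z^k)$. By stationarity, F.2 and (3), there are $\lambda_k\in\Lambda(t_k)$, $p^k\in\partial^{\mathrm C}f(x^{k+1})$ and $u_j^k\in\partial^{\mathrm C}g_j(x^{k+1})$ such that

$$\mu_k(z^k-x^{k+1})-\lambda_kp^k-(1-\lambda_k)\sum_{j=1}^m v_j^ku_j^k\in N_X(x^{k+1}).$$

The first term tends to zero. By F.1, along a subsequence, $\lambda_k$, $p^k$, $u_j^k$ and $v^k$ converge to some $\lambda\in[0,1]$, $p\in\partial^{\mathrm C}f(\bar x)$, $u_j\in\partial^{\mathrm C}g_j(\bar x)$ and $v\in\partial^{\mathrm C}g_0(G(\bar x))$, and

$$-\lambda p-(1-\lambda)\sum_{j=1}^m v_ju_j\in N_X(\bar x).$$

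Finally, $t_k\to c(\bar x)+\rho[c(\bar x)]_+$, a number with the same sign as $c(\bar x)$. Since $\Lambda$ has closed graph and depends only on the sign of its argument, $\lambda\in\Lambda(c(\bar x))$. This proves (2). □

The next result is the core of the proof. It holds around every point of $X$ and involves no limit.

**Proposition 3** (Prox-parameters) *Every $\bar x\in X$ admits constants $r>0$ and $\bar\mu<\infty$ such that $\mu_k\le\bar\mu$ whenever $z^k\in\mathbb B(\bar x,r)$.*

*Proof* Take $r$ and $\ell$ from Lemma 1, and let $Q\ge0$ be an upper bound for $q$ on the compact set $B:=X\cap\mathbb B(\bar x,r)$. Consider a null step $k$ with $z^k\in B$.

*Short step: $d_k\le r$.* Both $z^k$ and $x^{k+1}$ lie in $X\cap\mathbb B(\bar x,2r)$, so (1) and (4) give

$$H(x^{k+1};z^k)\le H_k(x^{k+1})+\frac\ell2d_k^2\le H(z^k;z^k)-\frac{\mu_k-\ell}2d_k^2 .$$

Since (5) fails, $\mu_k<\ell+\gamma$.

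*Long step: $d_k>r$.* By (4) and (6), we have $\frac{\mu_k}2d_k^2\le a\,d_k^2+Q$. Hence $\mu_k\le2a+2Q/r^2$.

Now let $k$ be any iteration with $z^k\in B$. If $k=0$ or step $k-1$ was serious, then $\mu_k<\mu_{\max}$. Otherwise, step $k-1$ was a null step with the same center, and $\mu_k=\beta\mu_{k-1}$. In either case,

$$\mu_k\le\bar\mu:=\max\big\{\mu_{\max},\ \beta(\ell+\gamma),\ \beta(2a+2Q/r^2)\big\}.\qquad\square$$

We can now prove all four assertions of [1, Thm. 8].

**Theorem 4** (Convergence) *Let Assumption 1 hold, and apply Algorithm 1 to (P) with $\mu_k>2a$ for all $k$, where $a$ is the constant in A.2.*

*i) The iterates $x^k$ are well defined.*

*ii) If $c(\hat x^\iota)\le0$ for some $\iota$, then $\hat x^\nu$ is feasible for (P) for every $\nu\ge\iota$.*

*iii) Either the algorithm stops after finitely many iterations and its last stability center is critical for (P), or it generates an infinite sequence $(\hat x^\nu)$ of stability centers. In the latter case, every cluster point of this sequence (if any) is critical for (P).*

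*iv) Let $\hat x$ be a cluster point of $(\hat x^\nu)$. If $c(\hat x)<0$, or if $c(\hat x)=0$ and $0\notin\mathcal G(\hat x)+N_X(\hat x)$, then $\hat x$ satisfies the generalized KKT condition.*

*Proof* i) By (6) and $\mu_k>2a$, the objective of (MP) is coercive on the nonempty closed set $X$. Being continuous there, it has a minimizer. This minimizer is stationary by F.3, and it satisfies (4) because $z^k\in X$. So step 1 can always be carried out.

ii) Put $\delta_\nu:=\frac\gamma2\|\hat x^{\nu+1}-\hat x^\nu\|^2$. At a serious step, (5) amounts to the two inequalities

$$c(\hat x^{\nu+1})+\delta_\nu\le[c(\hat x^\nu)]_+,\qquad f(\hat x^{\nu+1})+\delta_\nu\le f(\hat x^\nu)+(1+\rho)[c(\hat x^\nu)]_+ . \tag{7}$$

The first shows that feasibility passes from each center to the next.

iii) If the algorithm stops at iteration $k$, then $d_k=0$. Lemma 2, applied to the constant sequence $k,k,\dots$, shows that $z^k$ is critical.

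Suppose that the algorithm does not stop. During a run of null steps, the center is fixed and $\mu_k$ grows geometrically. By Proposition 3 at that center, the run is finite. Hence $(\hat x^\nu)$ is an infinite sequence.

Let $\hat x\in X$ be one of its cluster points. Take $\varphi=f$ if some center is feasible, and $\varphi=c$ otherwise. By ii) and (7),

$$\varphi(\hat x^{\nu+1})+\delta_\nu\le\varphi(\hat x^\nu)\qquad\text{for all large }\nu.$$

The sequence $(\varphi(\hat x^\nu))$ is thus eventually nonincreasing, and by continuity it has the cluster value $\varphi(\hat x)$. It therefore converges, and $\delta_\nu\to0$.

Choose a subsequence of centers tending to $\hat x$, and consider the serious steps $k$ at which these centers are replaced. Along these indices, $z^k\to\hat x$ and $d_k\to0$, and $\mu_k$ is bounded by Proposition 3 at $\hat x$. By Lemma 2, $\hat x$ is critical.

iv) By iii), inclusion (2) holds at $\hat x$ for some $\lambda\in\Lambda(c(\hat x))$. If $c(\hat x)<0$, then $\lambda=1$. If $c(\hat x)=0$, the constraint qualification excludes $\lambda=0$. Since $N_X(\hat x)$ is a cone, dividing (2) by $\lambda$ gives the inclusion of Definition 2 with $\hat\lambda=(1-\lambda)/\lambda\ge0$. In both cases, $\hat\lambda\,c(\hat x)=0$. □

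## 4 Conclusion

We have proved the convergence theorem of [1] in its full generality. The set $X$ may be nonconvex and unbounded, the iterates need not be bounded, and the regularity of $f$, $G$ and $g_0$ is only local. Trial points need only be stationary for the master problem and satisfy (4). The simplification comes from Proposition 3. Rejected points need not be shown to enter the region where the model is accurate, because a rejected point outside that region already bounds the prox-parameter. Applied at a stability center, this bound ends each run of null steps. Applied at a cluster point, it makes the proximal term vanish in the optimality condition.

## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

[1] van Ackooij, W., Chu, Y., de Oliveira, W., Pérez-Aros, P.: A proximal approach for nonsmooth composite-constrained optimization. Preprint

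[2] Sempere, G.M., de Oliveira, W., Royset, J.O.: A proximal-type method for nonsmooth and nonconvex constrained minimization problems. Journal of Optimization Theory and Applications **204**(3), 54 (2025). arXiv:2407.07471

[3] Kanzow, C., Mehlitz, P.: Convergence properties of monotone and nonmonotone proximal gradient methods revisited. Journal of Optimization Theory and Applications **195** (2022). arXiv:2112.01798

[4] Jia, X., Kanzow, C., Mehlitz, P.: Convergence analysis of the proximal gradient method in the presence of the Kurdyka–Łojasiewicz property without global Lipschitz assumptions. SIAM Journal on Optimization **33**(4) (2023)

[5] vom Dahl, S., De Marchi, A., Kanzow, C.: Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization. arXiv:2605.11627

[6] Olikier, G., Waldspurger, I.: Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530

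[7] De Marchi, A., Themelis, A.: Proximal gradient algorithms under local Lipschitz gradient continuity: a convergence and robustness analysis of PANOC. Journal of Optimization Theory and Applications **194** (2022). arXiv:2112.13000

[8] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[9] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

[10] Aragón-Artacho, F.J., Campoy, R., Pérez-Aros, P., Torregrosa-Belén, D.: Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341
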